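\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Lat}{\mathcal L}
\newcommand{\Sets}{\mathcal S}
\newcommand{\Cells}{\mathcal C}
\newcommand{\Model}{\mathcal M_{\mathcal V}(\mathcal G)}
\newcommand{\PP}{\mathtt P}
\newcommand{\QQ}{\mathtt Q}
\newcommand{\lpa}{\mathtt{lpa}}
\newcommand{\vpa}{\mathtt{vpa}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\dfc}{\mathtt{def}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Quasi-Polynomial Solution to Approximate Causal Compatibility in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
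\maketitle

\begin{abstract}
Whether a distribution is compatible with a causal structure containing latent variables can be tested by Fraser's possible worlds hierarchy or by the inflation hierarchy. The published guarantees for both, measured in total variation, apply only once the order of the test is polynomial in the number of observable outcomes. This paper analyzes a linear test on \textit{random} possible worlds diagrams and bounds its error for every causal structure. For every fixed network of independent sources, the order needed for a given accuracy is polynomial in the \textit{logarithm} of the number of outcomes. The test estimates the distance to the compatible set and returns a causal model which nearly attains it. We obtain a quasi-polynomial time algorithm for every fixed network, and for all networks of bipartite sources at once. We also prove that the inflation hierarchy converges at polylogarithmic order. Finally, we show that the test cannot work below logarithmic order, and that the exponential time hypothesis excludes any polynomial time algorithm.
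\end{abstract}

\section{Introduction}

A causal hypothesis is useful to the extent that observations could refute it. When the hypothesis is a directed acyclic graph and every variable is observed, its testable content is a list of conditional independences~\cite{Pearl}. Latent variables introduce further constraints, of which Bell inequalities are the best known. With several independent latent variables the set of compatible distributions is generally not convex. Deciding membership in this set, the \textit{causal compatibility problem}, is difficult even for the Triangle structure, where each pair among three observers shares a source~\cite{Fritz,GR}.

Several complete solutions are available. Rosset, Gisin and Wolfe~\cite{RGW} bounded the cardinalities of the latent variables in a network, which reduces the problem to quantifier elimination. Navascu\'es and Wolfe~\cite{NW} proved that a distribution which passes the inflation test~\cite{WSF} of order $n$ is within $O(n^{-1/2})$ of a compatible one in Euclidean norm; see also~\cite{Gitton}. Fraser~\cite[Theorem 5]{Fraser} gave a combinatorial test, which enumerates the models whose $L$ latent variables are each uniform on $K$ values. It applies to every causal structure, returns a model, and has error
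\begin{align}
    O(LC/K) \label{eq:old}
\end{align}
in the $\ell_1$ norm, where $C$ is a bound on the latent cardinalities.

All of these guarantees deteriorate with the size of the observed sample space $\Omega_\V$. For the Triangle with $k$ outcomes per observer, the known bound is $C=k^3-k$. Converting the Euclidean estimate of~\cite{NW} into $\ell_1$ likewise calls for an order of about $k^3$. The resulting running times are exponential in a power of $k$. Fraser suggested lowering $C$, and raised the possibility that the cost of his test is intrinsic to the problem. However, no value of $C$ can bring the order below a power of $k$, because a model with few worlds has few possible events (Section~\ref{sec:limits}).

This paper lowers the order exponentially by working with probability distributions over possible worlds diagrams. It has three contributions. First, Theorem~\ref{thm:main} gives a test of order $K$ which applies to every causal structure, returns a model, and has $\ell_1$ error at most
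\begin{align}
    2\sqrt{\sigma D h}\;K^{-1/2^{D}}. \label{eq:new}
\end{align}
Here $\sigma$ and the \textit{depth} $D$ depend only on the graph, while $h$ is the logarithm of the number of ways in which the visible variables can respond to their visible parents. For networks, meaning correlation scenarios with or without private measurement settings, $h=\ln|\Omega_\V|$. For the Triangle, the error is $12\sqrt{\ln k}\,K^{-1/4}$. Second, we deduce an algorithm which approximates the distance to the compatible set in quasi-polynomial time, for all networks of bounded depth (Corollary~\ref{cor:time}), and a polylogarithmic bound for the inflation hierarchy itself (Corollary~\ref{cor:inflation}). Third, Theorem~\ref{thm:lower} shows that the test needs at least logarithmic order, and that quasi-polynomial time is unavoidable under the exponential time hypothesis.

The closest earlier result is due to Brand\~ao and Harrow~\cite{BH}. Their de Finetti theorems for non-signaling distributions give a logarithmic order for Bell scenarios, with a better exponent than ours. There the observers share a single source and the local correlations form a convex set. We borrow their use of the chain rule, which is also the basis of rounding by conditioning~\cite{BRS,RT}. The models we construct have the form of the Aldous--Hoover representation~\cite{Aldous,Hoover}, whose proofs also condition on auxiliary entries of an array. A finite version for spreadable arrays, with tower-type bounds, appears in~\cite{DTV}, and entropy arguments at separated scales are familiar from regularity lemmas~\cite{Tao}. Lastly, our linear program is a version of inflation with the linearized independence constraints already used in numerical work~\cite{GR}. What is new is its analysis, which extracts several independent sources at a cost polynomial in $h$.

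Two limitations should be kept in mind. The gain of Equation~\ref{eq:new} over Equation~\ref{eq:old} lies in the cardinalities. If these are fixed and $K\to\infty$, then Equation~\ref{eq:old} decays faster, and running both tests on the same diagrams gives the smaller of the two errors. Also, outside of networks, $h$ grows polynomially with the cardinalities of visible parents.

Section~\ref{sec:review} fixes the terminology and Section~\ref{sec:framework} defines the test. Section~\ref{sec:solution} converts solutions of the test into causal models and proves the main theorem. Section~\ref{sec:limits} states the lower bounds, which are proved in Appendix~\ref{app:lower}, and Section~\ref{sec:conclusion} lists what remains open.

\section{A Review of Causal Modeling}
\label{sec:review}

\subsection{Probability and Information}

The distance between two distributions on a finite set is $\Delta(\PP,\QQ)=\sum_x|\PP(x)-\QQ(x)|$, which is twice their total variation distance. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. Besides the chain rule and data processing, we need Pinsker's inequality, $\Delta(\PP,\QQ)\le\sqrt{2\,\mathrm{KL}(\PP\|\QQ)}$~\cite{CT}.

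\subsection{Causal Models and Causal Compatibility}

A \term{causal structure} $\G$ is a directed acyclic graph with visible vertices $\V$ and latent vertices $\Lat$. Each $v\in\V$ has a finite sample space $\Omega_v$ of size $k_v\ge2$, visible parents $\vpa(v)$ and latent parents $\lpa(v)$. We assume that latent vertices have no parents, and that every visible vertex has a latent parent, which may be private noise. Neither assumption loses generality~\cite{Evans,Fraser}.

\begin{definition}[Causal Compatibility]
A \term{functional causal model} consists of independent, finitely valued latent variables and of functions $f_v:\Omega_{\vpa(v)}\times\Omega_{\lpa(v)}\to\Omega_v$. Evaluating these functions in topological order produces a distribution on $\Omega_\V$. The distributions produced in this way are \term{compatible} with $\G$ and form the set $\Model$. We write
\begin{align}
    \dist(\PP)=\inf\{\Delta(\PP,\QQ)\mid \QQ\in\Model\}.
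\end{align}
\end{definition}

The latent cardinalities can be bounded in terms of $\G$ and $\Omega_\V$~\cite{RGW,Fraser}. Hence $\Model$ is compact, and $\PP$ is compatible exactly when $\dist(\PP)=0$.

A \term{correlation scenario}~\cite{Fritz} is a causal structure with no edges between visible vertices. Networks in which each observer has a private measurement setting reduce to this case by a standard device. Suppose that $\mu\to x\to v$, where $\mu$ is latent and neither $\mu$ nor $x$ has any other edge. Replacing $x\to v$ by $\mu\to v$ preserves $\Model$. In one direction, $v$ computes $x$ from $\mu$. In the other, $v$ uses private noise to resample $\mu$ from its conditional distribution given $x$. We always assume that this replacement has been made.

\subsection{Weight and Depth}

\begin{definition}[Weight]
A \term{response table} for $v$ is a function $\Omega_{\vpa(v)}\to\Omega_v$. The \term{weight} $h_v=|\Omega_{\vpa(v)}|\ln k_v$ is the logarithm of the number of such tables, and $h=\sum_{v\in\V}h_v$.
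\end{definition}

In a correlation scenario a response table is a single outcome, so $h=\ln|\Omega_\V|$. In any structure with bounded cardinalities and boundedly many visible parents per vertex, $h=O(|\V|)=O(\ln|\Omega_\V|)$ as well.

\begin{definition}[Depth]
Let $\Sets$ be the family of all non-empty intersections of one or more of the sets $\lpa(v)$, and let $\sigma=|\Sets|$. The \term{rank} of $S\in\Sets$ is the largest $m$ for which there is a chain $S_1\subsetneq\cdots\subsetneq S_m=S$ in $\Sets$. The empty set has rank $0$. The \term{depth} $D$ of $\G$ is the largest rank.
\end{definition}

The family $\Sets\cup\{\emptyset\}$ is closed under intersection, and rank is strictly increasing on it.

\begin{lemma}
\label{lem:depth}
The depth is at most the largest number of latent parents of a visible vertex, and at most the largest number of children of a latent vertex. Moreover, $\sigma\le|\V|^D$.
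\end{lemma}
\begin{proof}
The first claim holds because $\rank(S)\le|S|$. Each $S\in\Sets$ is the intersection of $\lpa(v)$ over the set $V(S)=\{v\mid S\subseteq\lpa(v)\}$. A chain of length $D$ therefore gives non-empty sets $V(S_1)\supsetneq\cdots\supsetneq V(S_D)$, all consisting of children of any fixed $\ell\in S_1$. This proves the second claim. Finally, write $S$ as an intersection of as few sets $\lpa(v)$ as possible. The partial intersections strictly decrease, so at most $D$ sets are used.
\end{proof}

In particular, every network of bipartite sources has $D\le2$, however many observers it contains.

\section{Random Possible Worlds Diagrams}
\label{sec:framework}

Give every latent variable the same set $\Lambda$ of $K$ labels, one of which is called $0$. As in~\cite{Fraser}, a \term{world} is a choice of one label for each latent variable, and a diagram specifies what happens in all worlds simultaneously. We record a diagram through its functional parameters.

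\begin{definition}[Diagrams]
A \term{cell} is a pair $e=(v,\lambda)$ with $v\in\V$ and $\lambda\in\Lambda^{\lpa(v)}$. Its weight is $h_v$ and its \term{zero set} is $z(e)=\{\ell\in\lpa(v)\mid\lambda_\ell=0\}$. A \term{diagram} $F$ of order $K$ assigns to each cell $e=(v,\lambda)$ a response table $F_e$ for $v$. We single out two of its features.
\begin{enumerate}
    \item (Base world) The \term{base cells} are those whose labels are all $0$. Evaluating their tables in topological order gives an event $X\in\Omega_\V$.
    \item (Background) The \term{background} $B$ lists the tables in the cells with empty zero set.
\end{enumerate}
A random diagram is \term{symmetric} if its distribution is unchanged when the labels of any one latent variable are permuted.
\end{definition}

\begin{definition}[Defect]
The \term{defect} of a random diagram, relative to a distribution $\PP$ on $\Omega_\V$, is
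\begin{align}
    \dfc(F)=\sum_{x,b}\bigl|\Pr(X=x,B=b)-\PP(x)\Pr(B=b)\bigr|. \label{eq:defect}
\end{align}
Let $\tau_K(\PP)$ be the least defect of a symmetric random diagram of order $K$.
\end{definition}

The defect vanishes when the base world has distribution $\PP$ and is independent of the background. Since $\PP$ is given, $\tau_K(\PP)$ is the value of a linear program in the probabilities of the diagrams.

\begin{lemma}
\label{lem:necessary}
For every $K$, we have $\tau_K(\PP)\le\dist(\PP)$.
\end{lemma}
\begin{proof}
Take a model which produces $\QQ$. For each $\ell\in\Lat$ and $j\in\Lambda$, draw an independent copy $\omega_{\ell,j}$ of the latent variable $\ell$. Fill the cell $(v,\lambda)$ with the table $f_v(\,\cdot\,,(\omega_{\ell,\lambda_\ell})_{\ell\in\lpa(v)})$. This random diagram is symmetric. The event $X$ has distribution $\QQ$ and depends only on the copies labeled $0$, while $B$ depends only on the others. The defect is therefore $\Delta(\PP,\QQ)$.
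\end{proof}

\section{A Faster Probabilistic Solution}
\label{sec:solution}

This section proves an approximate converse to Lemma~\ref{lem:necessary}. We begin with an informal account for the Triangle, and then give the proof for an arbitrary causal structure.

\subsection{The Triangle Structure}

In the Triangle, $\Sets$ consists of the three pairs and the three singletons of latent variables, so $\sigma=6$ and $D=2$. To build a model from a random diagram, one has to decide what each source should send to its two observers. We let the source $\mu$ send a \textit{profile}: a list of outcomes from worlds in which $\mu$ keeps the label $0$ while the other sources take auxiliary labels.

Two properties are needed. First, each outcome in the base world should be predicted almost as well by its own two profiles as by all three profiles and the other outcomes. By symmetry, anything gained from the extra information could also be gained from one more auxiliary label. An outcome has entropy at most $\ln k$, so among roughly $\ln k$ successive labels most gain little.

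Second, the three profiles should be almost independent. They now have entropy of order $(\ln k)^2$, so we repeat the argument with a second supply of roughly $(\ln k)^2$ labels. These labels are added only to the background, and never to the profiles. Consequently the second step does not enlarge the variables whose entropy it has to control, and both properties can be arranged at once.

It remains to fix a value of the background. Ordinarily this could change the distribution of the base world, and the defect measures exactly that change. Profiles can take exponentially many values in the number of labels, which is how a small diagram can describe a model with a large support.

\subsection{An Incomplete Diagram}

Fix an integer $r\ge1$, and define
\begin{align}
    R=\sigma r,\qquad r_m=rR^{2^{D-m}-1}\quad(1\le m\le D),\qquad r_S=r_{\rank(S)}. \label{eq:scales}
\end{align}
Thus $r_1\ge\cdots\ge r_D=r$ and $\sigma r_m=R^{2^{D-m}}$. As labels we use $0$ and the pairs $(S,j)$ with $S\in\Sets$ and $1\le j\le r_S$. There are at most $1+R^{2^{D-1}}$ of them. Every cell considered below has its zero set in $\Sets\cup\{\emptyset\}$, and the rank of a cell means the rank of its zero set.

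\begin{definition}[Moves]
Let $\alpha=(S,j)$ be a label, and let $e$ be a cell such that
\begin{align}
    z(e)\not\subseteq S\qquad\text{and}\qquad\rank(z(e))\le\rank(S). \label{eq:move}
\end{align}
The \term{move} with label $\alpha$ takes $e$ to the cell $e^\alpha$ obtained by replacing $0$ with $\alpha$ at every $\ell\in z(e)\setminus S$.

For an integer vector $t=(t_S)_{S\in\Sets}$ with $0\le t_S\le r_S$, let $\Cells(t)$ consist of the base cells and all cells reachable from them by moves with labels $(S,j)$ satisfying $j\le t_S$. Let $\Cells^*$ be the largest of these sets, obtained when $t_S=r_S$ for all $S$.
\end{definition}

A move preserves weight. It replaces $z(e)$ by its proper subset $z(e)\cap S$, so it lowers the rank. Together with Equation~\ref{eq:move}, this gives
\begin{align}
    z(e^\alpha)\subsetneq S. \label{eq:proper}
\end{align}

\begin{lemma}
\label{lem:weight}
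For $0\le m\le D$, the cells of $\Cells^*$ of rank at least $m$ have total weight at most $hR^{2^{D-m}-1}$.
\end{lemma}
\begin{proof}
Let $W_m$ consist of the base cells and of the cells obtained by one move from a cell of $\Cells^*$ of rank greater than $m$. Let $w_m$ be its total weight. Since moves lower the rank, $W_m$ contains every cell of $\Cells^*$ of rank at least $m$. Also, $w_D=h$.

For $m\ge1$, each cell of $W_{m-1}\setminus W_m$ is obtained by a move from a cell of rank $m$, which lies in $W_m$. A cell of rank $m$ admits at most $(\sigma-1)r_m$ moves, because the set $S$ in Equation~\ref{eq:move} has rank at least $m$ and differs from the zero set. Therefore
\begin{align}
    w_{m-1}\le\bigl(1+(\sigma-1)r_m\bigr)w_m\le R^{2^{D-m}}w_m ,
\end{align}
and the claim follows by downward induction.
\end{proof}

Only some of the symmetries of a diagram will be needed. For $\alpha=(S,j)$, let $\theta_\alpha$ be the permutation of cells which exchanges the labels $0$ and $\alpha$ of every latent variable outside $S$.

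\begin{definition}[Local Symmetry]
A random assignment $F$ of response tables to the cells of $\Cells^*$ is \term{locally symmetric} if, for every label $\alpha\ne0$, the families $(F_e)$ and $(F_{\theta_\alpha e})$ have the same distribution. Here $e$ ranges over the cells for which both $e$ and $\theta_\alpha e$ lie in $\Cells^*$. The defect of $F$ is given by Equation~\ref{eq:defect}, with the background restricted to $\Cells^*$.
\end{definition}

A symmetric random diagram of order $K>R^{2^{D-1}}$ can be restricted to $\Cells^*$. The restriction is locally symmetric, and by the triangle inequality its defect is no larger.

\subsection{Symmetry and Independence}

Let $F$ be locally symmetric. Order $\Sets\cup\{\emptyset\}$ linearly so that the rank never decreases. For each member $S$ of this family, define three random variables:
\begin{align*}
    T_S(t)&=\bigl(F_e\mid e\in\Cells(t),\ z(e)=S\bigr),\\
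    U_S(t)&=\bigl(F_e\mid e\in\Cells(t),\ z(e)\subsetneq S\bigr),\\
    E_S(t)&=\bigl(F_e\mid e\in\Cells(t),\ z(e)\text{ strictly precedes }S\bigr).
\end{align*}
Note that $U_S(t)$ is part of $E_S(t)$. The next lemma says that, for a suitable $t$, the rest of $E_S(t)$ carries almost no further information about $T_S(t)$.

\begin{lemma}
\label{lem:information}
There is a vector $t$, with $0\le t_S<r_S$ for all $S$, such that
\begin{align}
    \sum_{S\in\Sets}\Bigl[H\bigl(T_S(t)\mid U_S(t)\bigr)-H\bigl(T_S(t)\mid E_S(t)\bigr)\Bigr]\le\frac{Dh}{r}. \label{eq:information}
\end{align}
\end{lemma}
\begin{proof}
Fix $S\in\Sets$ and all coordinates of $t$ other than $t_S$. Zero sets only shrink under moves. By Equation~\ref{eq:proper}, a sequence of moves which ends at a cell with zero set $S$ therefore uses no label $(S,j)$. Hence $T_S=T_S(t)$ does not depend on $t_S$.

Suppose that $t_S<r_S$. Let $t^+$ be obtained from $t$ by increasing $t_S$ by one, and let $\alpha=(S,t_S+1)$. We claim that
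\begin{align}
    H\bigl(T_S\mid E_S(t)\bigr)\ge H\bigl(T_S\mid U_S(t^+)\bigr). \label{eq:step}
\end{align}
No cell of $\Cells(t)$ contains the label $\alpha$. Thus $\theta_\alpha$ fixes each $e\in\Cells(t)$ with $z(e)\subseteq S$, and in particular it fixes the cells of $T_S$. For a cell $e$ of $E_S(t)$ there are two cases.
\begin{enumerate}
    \item If $z(e)\subseteq S$, the inclusion is proper, so $\theta_\alpha e=e$ is a cell of $U_S(t^+)$.
    \item Otherwise Equation~\ref{eq:move} holds, because $z(e)$ precedes $S$. Then $\theta_\alpha e=e^\alpha$ lies in $\Cells(t^+)$, and by Equation~\ref{eq:proper} it is a cell of $U_S(t^+)$.
\end{enumerate}
All of these cells belong to $\Cells^*$. By local symmetry, $(T_S,E_S(t))$ has the same distribution as $(T_S,E')$, where $E'$ is a function of $U_S(t^+)$. This proves Equation~\ref{eq:step}.

The term of Equation~\ref{eq:information} indexed by $S$ is consequently at most
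\begin{align}
    H\bigl(T_S\mid U_S(t)\bigr)-H\bigl(T_S\mid U_S(t^+)\bigr).
\end{align}
These differences telescope as $t_S$ runs from $0$ to $r_S-1$, so their average is at most $H(T_S)/r_S$. Furthermore, $H(T_S)$ is at most the total weight of the cells of $\Cells^*$ with zero set $S$, whatever the other coordinates of $t$ may be.

Now choose the coordinates $t_S\in\{0,\ldots,r_S-1\}$ independently and uniformly. By Lemma~\ref{lem:weight}, the terms with $\rank(S)=m$ have expected sum at most $hR^{2^{D-m}-1}/r_m=h/r$. There are $D$ ranks, so some $t$ satisfies Equation~\ref{eq:information}.
\end{proof}

\begin{theorem}
\label{thm:rounding}
From any locally symmetric $F$ on $\Cells^*$ one can construct a functional causal model for $\G$ whose distribution $\QQ$ satisfies
\begin{align}
    \Delta(\PP,\QQ)\le\dfc(F)+\sqrt{2Dh/r}.
\end{align}
\end{theorem}
\begin{proof}
Take $t$ from Lemma~\ref{lem:information} and omit it from the notation. Let $\pi$ be the joint distribution of $T=(T_S)_{S\in\Sets\cup\{\emptyset\}}$. Define a second distribution by
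\begin{align}
    \tilde\pi(T)=\pi(T_\emptyset)\prod_{S\in\Sets}\pi(T_S\mid U_S),
\end{align}
where conditioning on an event of probability zero is taken to give an arbitrary point distribution. The same product with $E_S$ in place of $U_S$ equals $\pi$. Hence $\mathrm{KL}(\pi\|\tilde\pi)$ is the left side of Equation~\ref{eq:information}, and Pinsker's inequality gives
\begin{align}
    \Delta(\pi,\tilde\pi)\le\sqrt{2Dh/r}. \label{eq:pinsker}
\end{align}
The event $X$ is a function of $T$, since $\Cells(t)$ contains the base cells. For each value $b$ of $T_\emptyset$ with $\pi(b)>0$, let $\PP_b$ and $\QQ_b$ be the distributions of $X$ given $T_\emptyset=b$ under $\pi$ and $\tilde\pi$ respectively.

We first show that $\QQ_b$ is compatible with $\G$. By inverse sampling, the conditional distribution $\pi(T_S\mid U_S)$ is realized by an equation $T_S=\varphi_S(U_S,\xi_S)$, where the $\xi_S$ are independent and uniform on $[0,1]$. Cutting $[0,1]$ at all the cumulative probabilities which occur makes each $\xi_S$ finitely valued. Choose an element $\ell(S)\in S$ for each $S\in\Sets$, and let the latent variable $\ell$ be the tuple of those $\xi_S$ with $\ell(S)=\ell$. These latent variables are independent.

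A visible vertex $v$ receives $\xi_S$ for every $S\subseteq\lpa(v)$ in $\Sets$. Starting from the constant $T_\emptyset=b$, it can compute $T_S$ for all such $S$ in order of rank. In particular it computes $T_{\lpa(v)}$, which contains the table in its own base cell. Let $f_v$ apply this table to the visible parents of $v$. The resulting functional causal model produces $\QQ_b$.

It remains to choose $b$. As $T_\emptyset$ is part of the background, $\sum_b\pi(b)\Delta(\PP,\PP_b)\le\dfc(F)$. As $T_\emptyset$ has the same distribution under $\pi$ and $\tilde\pi$, we also have $\sum_b\pi(b)\Delta(\PP_b,\QQ_b)\le\Delta(\pi,\tilde\pi)$. By Equation~\ref{eq:pinsker},
\begin{align}
    \sum_b\pi(b)\,\Delta(\PP,\QQ_b)\le\dfc(F)+\sqrt{2Dh/r},
\end{align}
so some $\QQ_b$ satisfies the required bound.
\end{proof}

\subsection{A Hierarchy Converging at Polylogarithmic Order}

Lemma~\ref{lem:necessary} turns models into random diagrams, and Theorem~\ref{thm:rounding} turns random diagrams back into models. Together they give the main result.

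\begin{theorem}[The Linear Compatibility Test of Order $K$]
\label{thm:main}
Let $\G$ be any causal structure, let $\PP$ be a distribution on $\Omega_\V$, and let $K>\sigma^{2^{D-1}}$. An optimal solution of the linear program defining $\tau_K(\PP)$ yields a functional causal model whose distribution $\QQ$ satisfies
\begin{align}
    \tau_K(\PP)\le\dist(\PP)\le\Delta(\PP,\QQ)\le\tau_K(\PP)+2\sqrt{\sigma Dh}\;K^{-1/2^D}.
\end{align}
In particular, a compatible distribution passes the test $\tau_K(\PP)=0$ at every order, and a distribution with $\dist(\PP)=\varepsilon>0$ fails it as soon as $K>(4\sigma Dh/\varepsilon^2)^{2^{D-1}}$.
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lem:necessary}, and the second holds for any compatible $\QQ$. For the third, put $\kappa=K^{1/2^{D-1}}>\sigma$ and $r=\lceil\kappa/\sigma\rceil-1\ge1$. Then $R=\sigma r<\kappa$, so $K>R^{2^{D-1}}$ and an optimal random diagram can be restricted to $\Cells^*$. Apply Theorem~\ref{thm:rounding}, and note that $2r\ge r+1\ge\kappa/\sigma$.
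\end{proof}

For the Triangle with $k$ outcomes per observer, accuracy $\varepsilon$ is reached at order $O(\varepsilon^{-4}\ln^2k)$, compared with $O(k^3/\varepsilon)$ from Equation~\ref{eq:old}. Since the proof reads only the cells of $\Cells^*$, an algorithm can discard the rest of the diagram.

\begin{corollary}
\label{cor:time}
Given $\G$, a rational distribution $\PP$ and an integer $r\ge1$, a deterministic algorithm finds a number $\tau$ and a functional causal model, with distribution $\QQ$, such that
\begin{align}
    \tau\le\dist(\PP)\le\Delta(\PP,\QQ)\le\tau+\sqrt{2Dh/r}.
\end{align}
Its running time is $\exp\bigl(O(\sigma h(\sigma r)^{2^D-1})\bigr)$ times a polynomial in the input length. For correlation scenarios of bounded depth, accuracy $\varepsilon\le1$ is thus reached with the exponential factor equal to
\begin{align}
    \exp\bigl(\mathrm{poly}(\ln|\Omega_\V|,\,1/\varepsilon)\bigr),
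\end{align}
even when $\G$ is part of the input. For the Triangle this factor is $\exp(O(\varepsilon^{-6}\ln^4k))$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:weight}, there are at most $N=\exp(hR^{2^D-1})$ assignments of tables to $\Cells^*$. Let $\tau$ be the least defect of a locally symmetric random assignment. This is a linear program of size polynomial in $N$ and the input length. Restricting the diagrams of Lemma~\ref{lem:necessary} shows that $\tau\le\dist(\PP)$.

From an optimal solution, build the model of Theorem~\ref{thm:rounding} for every $t$ and $b$, and keep the one closest to $\PP$. There are at most $R^{\sigma2^{D-1}}\le N^{O(\sigma)}$ choices of $t$ and at most $N$ choices of $b$. Each $\xi_S$ takes at most $N$ values, so each model can be evaluated exactly by summing over at most $N^\sigma$ worlds. This gives the stated time.

For accuracy $\varepsilon$, take $r=O(Dh/\varepsilon^2)$. In a correlation scenario $h=\ln|\Omega_\V|$, and Lemma~\ref{lem:depth} gives $\sigma\le|\V|^D\le(h/\ln2)^D$.
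\end{proof}

The same rounding applies to the inflation hierarchy, although that hierarchy does not require independence from the background. For a correlation scenario, an \term{inflation of order $n$} of $\PP$, in the sense of~\cite{NW}, is a symmetric random diagram of order $n$ in which the events $X_j$ observed in the $n$ diagonal worlds $(j,\ldots,j)$ are independent with distribution $\PP$.

\begin{corollary}
\label{cor:inflation}
Let $\G$ be a correlation scenario and let $\varepsilon>0$. If $\PP$ has an inflation of order
\begin{align}
    n\ge2\Bigl(\sigma\bigl\lceil 8D\varepsilon^{-2}\ln|\Omega_\V|\bigr\rceil\Bigr)^{2^D},
\end{align}
then $\dist(\PP)\le\varepsilon$.
\end{corollary}
\begin{proof}
Take $r=\lceil8Dh/\varepsilon^2\rceil$, so that $n\ge2R^{2^D}$. Restrict the inflation to $\Cells^*$, and let $B$ be the restricted background. Its cells use at most $R^{2^{D-1}}$ labels. The set $J$ of the remaining labels contains $0$ and has size at least $R^{2^D}$. For $j\in J$, exchanging $0$ and $j$ for every latent variable fixes the cells of $B$, so $I(X_j;B)=I(X;B)$. Using the independence of the $X_j$ and Lemma~\ref{lem:weight},
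\begin{align}
    |J|\,I(X;B)\le I\bigl((X_j)_{j\in J};B\bigr)\le H(B)\le hR^{2^D-1}.
\end{align}
By Pinsker's inequality the defect is at most $\sqrt{2h/R}\le\varepsilon/2$. Theorem~\ref{thm:rounding} adds at most $\varepsilon/2$.
\end{proof}

\section{The Limits of Compatibility Tests}
\label{sec:limits}

Theorem~\ref{thm:main} could not have been obtained from a sharper analysis of uniform models. The uniform distribution on $\Omega_\V$ is compatible with every causal structure. A model whose $L$ latent variables take $K$ values each has at most $K^L$ possible events, so its distance from that distribution is at least $2(1-K^L/|\Omega_\V|)$. An enumeration of such models therefore has error greater than $1$ whenever $K<(|\Omega_\V|/2)^{1/L}$.

The linear test has limits too, and they appear already in the Bell structure. Here $a$ responds to a setting $x$, $b$ responds to a setting $y$, and both have a latent parent $\rho$. As a correlation scenario it has sources $\mu\to\{x,a\}$, $\rho\to\{a,b\}$ and $\nu\to\{b,y\}$. We use the exponential time hypothesis in the form that 3SAT instances of size $n$ cannot be decided in time $2^{o(n)}$~\cite{IPZ}.

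\begin{theorem}
\label{thm:lower}
Let $\G$ be the Bell structure, so that $h=\ln|\Omega_\V|$.
\begin{enumerate}
    \item For arbitrarily large $h$, there is a distribution $\PP$ with $\dist(\PP)\ge1/25$ and $\tau_K(\PP)=0$ for all $K\le h/40$.
    \item There is a constant $\varepsilon_0>0$ with the following property. Under the exponential time hypothesis, no algorithm distinguishes $\dist(\PP)=0$ from $\dist(\PP)\ge\varepsilon_0$ in time $\exp(O(h^{2-\delta}))$ times a polynomial in the input length, for any $\delta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both constructions are given in Appendix~\ref{app:lower}.
\end{proof}

The second part adapts the lower bound of Aaronson, Impagliazzo and Moshkovitz~\cite{AIM} for the value of a free game. Compatibility requires an additional step, since the reduction must write down a compatible distribution without knowing a satisfying assignment.

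\section{Conclusion}
\label{sec:conclusion}

A single possible worlds diagram can approximate a widely spread distribution only if it has about as many worlds as there are events. A symmetric distribution over diagrams is not subject to this restriction. If its base world is independent of its background, it can be converted into an accurate causal model at an order polynomial in the weight $h$. For networks, this lowers the order of the compatibility test from polynomial to polylogarithmic in the number of outcomes, and its cost from exponential to quasi-polynomial.

The exponents remain open. At depth two and constant accuracy, the worst-case order lies between $h$ and $h^2$. For a fixed structure of that depth the logarithm of the running time is $O(h^4)$, against a conditional lower bound of $h^{2-o(1)}$ for the Bell structure. We also do not know whether the exponent has to grow with the depth.

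\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

A \term{strategy} for the Bell structure is a pair of maps $x\mapsto a_x$ and $y\mapsto b_y$. It \term{loses} the pair $(x,y)$ if $\PP(x,a_x,b_y,y)=0$. Both parts of the proof use the following observation.

\begin{lemma}
\label{lem:lose}
If $(x,y)$ is uniform under $\PP$, and every strategy loses at least a fraction $\eta$ of the pairs, then $\dist(\PP)\ge\eta$.
\end{lemma}
\begin{proof}
A compatible $\QQ$ arises from a random strategy which is independent of $(x,y)$. Put $\Delta=\Delta(\PP,\QQ)$. Each strategy loses on a set of pairs whose $\QQ$-probability is at least $\eta-\Delta/2$. So $\QQ$ gives at least this much probability to the complement of the support of $\PP$. That probability is also at most $\Delta/2$, and hence $\Delta\ge\eta$.
\end{proof}

\subsection{The Order of the Test}

Let $q\ge139$ be prime and put $m=q+1$. The projective plane of order $q$ has $N=q^2+q+1\le m^2$ points and as many lines. Each line contains $m$ points, each point lies on $m$ lines, and two distinct lines meet in one point. Order the points of each line, so that an assignment of bits to a line is a word in $\mathbb F_2^m$.

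A Hamming ball of radius $m/10$ contains at most $2^{0.47m}$ words. A random subspace of dimension $m/2$ contains a given non-zero word with probability at most $2^{-m/2}$, so some such subspace has minimum distance greater than $m/10$. Let $A$ be its dual. Then $|A|=2^{m/2}$, and any pattern on at most $m/10$ coordinates extends to a word in any given coset of $A$.

Give each line $x$ an independent, uniformly random coset $A_x$. For a fixed assignment $g$ of bits to all points, the word $g|_x$ is within distance $m/10$ of $A_x$ with probability at most $2^{-0.03m}$. The probability that some $g$ is this close on at least half of the lines is at most $2^N2^N2^{-0.015mN}<1$. We may therefore fix cosets such that every $g$ satisfies
\begin{align}
    \frac1N\sum_x\frac{d_{\mathrm H}(g|_x,A_x)}{m}\ge\frac1{20}, \label{eq:far}
\end{align}
where $d_{\mathrm H}$ is the Hamming distance.

A \textit{solution} on a set of lines is an assignment of bits to their points whose restriction to each of these lines $x$ lies in $A_x$. In a set of at most $m/10$ lines, each line meets the others in at most $m/10$ points. Every solution on the others thus extends to it, and by linearity the number of extensions is constant. Consequently, a uniformly random solution on such a set restricts to a uniformly random solution on each subset.

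Define $\PP$ by drawing lines $x,y$ independently and uniformly, drawing a uniform solution on $\{x,y\}$, and letting $a,b$ be its restrictions to $x,y$. Then $h=2\ln N+2m\ln2\le2m$.

Suppose that $K\le h/40$, so that $2K\le m/10$. Draw independent uniform lines $x_i$ and $y_j$, one for each label $i$ of $\mu$ and each label $j$ of $\nu$, and place them in the cells of $x$ and $y$. For each label $k$ of $\rho$, independently draw a uniform solution on the set of all these lines. Place its restriction to $x_i$ in the cell $(a,(i,k))$, and its restriction to $y_j$ in the cell $(b,(k,j))$. This random diagram is symmetric. Given the lines, the words in the base world and the words in the background come from independent solutions. By the restriction property, the distribution of the former depends only on $x_0,y_0$, and that of the latter depends only on the lines with non-zero labels. The base world is therefore independent of the background and has distribution $\PP$. Hence $\tau_K(\PP)=0$.

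Now consider a strategy which loses a fraction $\eta$ of the pairs. Draw a uniform point $p$ and two independent uniform lines $x,y$ through it. They coincide with probability $1/m$, and each ordered pair of distinct lines has probability $1/(Nm^2)\le1/N^2$. Thus
\begin{align}
    \Pr\bigl(a_x\notin A_x\text{ or }a_x(p)\ne b_y(p)\bigr)\le\eta+1/m.
\end{align}
For each $p$, choose a line $y$ through $p$ which minimizes the conditional probability of this event, and put $g(p)=b_y(p)$. For this $g$, the left side of Equation~\ref{eq:far} is at most $\eta+1/m$. So $\eta\ge1/20-1/140>1/25$, and Lemma~\ref{lem:lose} completes the proof of the first part.\qed

\subsection{The Running Time}

We use Dinur's PCP theorem~\cite{Dinur} in its standard bounded-occurrence form, as in~\cite{AIM}. There are a constant $\gamma>0$ and a polynomial time reduction from 3SAT instances of size $n$ to formulas with $N\le n\,\mathrm{polylog}(n)$ clauses, in which each clause has three distinct variables and each variable occurs $O(1)$ times. Satisfiable instances go to satisfiable formulas. Unsatisfiable instances go to formulas in which every assignment violates at least $\gamma N$ clauses.

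We first hide the assignment by secret sharing, an idea from zero-knowledge proofs~\cite{KPT}. We then bundle the questions, using a deterministic form of the birthday repetition of~\cite{AIM} similar to that in~\cite{BPR}.

\paragraph{Hiding the assignment.}
All arithmetic on bits is over $\mathbb F_2$. Replace each variable $z_i$ by three bits, its \textit{shares}, whose sum is $z_i$. The indicator that a clause $c$ is violated is a product of three factors of the form $z_i$ or $1+z_i$. Absorb each constant $1$ into the term for the first share and expand the product. The indicator becomes $\sum_{j=1}^{27}g_{cj}$, where each $g_{cj}$ depends on one share of each variable of $c$. Introduce new bits $u_{cj},u'_{cj}$ and the $29$ constraints
\begin{align}
    \sum_ju_{cj}=0,\qquad\sum_ju'_{cj}=0,\qquad u_{cj}+u'_{cj}=g_{cj}\quad(1\le j\le27). \label{eq:gadget}
\end{align}
Together they imply that $c$ is satisfied.

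To \textit{encode} an assignment $z$, draw the shares uniformly subject to their sums, draw each $u_c$ independently and uniformly among the vectors with sum zero, and put $u'_c=u_c+g_c$. If $z$ satisfies $c$, then Equation~\ref{eq:gadget} holds. In that case $u'_c$ is also uniform among the vectors with sum zero, independently of the shares and of the bits of other clauses.

\paragraph{Bundling the questions.}
The \textit{footprint} of a share is its variable. The footprint of any other bit, or of a constraint, is the set of three variables of its clause. There are $O(N)$ bits and constraints, and the footprint of each meets those of $O(1)$ others.

Greedily partition the bits into $O(\sqrt N)$ \textit{columns} of size at most $\lceil\sqrt N\rceil$, with disjoint footprints within each column. Say that two constraints conflict if their footprints meet, or if they involve bits from a common column. Each constraint conflicts with $O(\sqrt N)$ others. A greedy coloring therefore partitions the constraints into $O(\sqrt N)$ \textit{rows} without conflicts. For each row $x$ and column $y$, at most one constraint of $x$ involves a bit of $y$. In particular, each row has $O(\sqrt N)$ constraints.

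\paragraph{The distribution.}
Draw a row $x$ and a column $y$ independently and uniformly. The clauses with a constraint in $x$ have disjoint variables, so an assignment $z$ satisfying all of them is easy to find. Encode $z$. Let $a$ list the bits which occur in the constraints of $x$, and let $b$ list the bits of $y$, with each list padded to a fixed length. This defines $\PP$. We have $h=O(\sqrt N)$, and $\PP$ can be computed exactly in time $2^{O(\sqrt N)}$.

We claim that the distribution of $(a,b)$ given $(x,y)$ is the same for every $z$ satisfying those clauses. Define the \textit{mask} of a clause $c$ to be $u'_c$ if $x$ contains the constraint $\sum_ju'_{cj}=0$, and $u_c$ otherwise. The masks are independent, uniform among the vectors with sum zero, and independent of the shares. Recall that $x$ contains at most one constraint of each clause. Hence the bits of each constraint in $x$ are a fixed function of a mask and of at most one share of each variable in the footprint. The same holds for each bit of $y$. Footprints are disjoint within $x$ and within $y$, so $(a,b)$ is a fixed function of the masks and of at most two shares of each variable. These shares are independent and uniform whatever $z$ is, which proves the claim.

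If the formula is satisfiable, let $\rho$ be a random encoding of a satisfying assignment, and let both observers read their answers from it. By the claim, this model produces $\PP$. So $\dist(\PP)=0$.

If the formula is unsatisfiable, consider any strategy. The answers $b_y$ together assign a value to every bit, and these values violate at least $\gamma N$ constraints. Take one of them, lying in row $x$. Either $a_x$ also violates it, or $a_x$ disagrees with some $b_y$ on one of its bits. In both cases the strategy loses $(x,y)$ for a column $y$ containing a bit of this constraint. Different constraints give different pairs, and there are $O(N)$ pairs in total. So the strategy loses at least a constant fraction $\varepsilon_0$ of them, and Lemma~\ref{lem:lose} gives $\dist(\PP)\ge\varepsilon_0$.

An algorithm as in the second part of Theorem~\ref{thm:lower}, where we may assume $\delta\le1$, would now decide 3SAT in time $\exp(O(N^{1-\delta/2}))=2^{o(n)}$. This contradicts the exponential time hypothesis.\qed

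\end{document}
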